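\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\FF}{\mathcal F}
\newcommand{\BL}{\mathcal B}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\mm}{\mathsf m}
\newcommand{\ff}{\mathsf f}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
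\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Block-dependent inertia in stochastic primal-dual splitting:\\ a sharp condition for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic primal-dual methods of Rosasco, Villa and V\~u use one summable sequence of inertial parameters for all the variables. We study how much the parameters of different variables may differ. For their first class of methods, let the primal and dual parameters have bounded variation and lie in a compact subset of $[0,1[$, and let their difference be eventually monotone and not square summable. We construct a noise-free monotone inclusion on which the iterates are unbounded, for any scalar step sizes and any constant relaxation in $]0,1]$. Conversely, square summable differences give almost sure weak convergence, under the usual step size conditions, for constant relaxation, sufficiently small inertia of bounded variation, and unbiased errors with summable variances. Under these hypotheses the differences need no restriction in the second class of methods, nor in the first class applied to minimization problems.
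\end{abstract}

\section{Introduction}

Many models in optimization, signal recovery and game theory ask for a zero of $A+B$, where $A$ is maximally monotone and $B$ is cocoercive. The forward-backward method handles $B$ by an explicit step and $A$ by its resolvent. Run in a suitable metric on a product space, it turns into a primal-dual method, and the algorithms of \cite{CP11,Con13,Vu13} can be analyzed in this way \cite{HY12,CCPV14}.

Inertia was added to the proximal point method for monotone operators in \cite{AA01}, and to the preconditioned forward-backward method in \cite{LP15}. Rosasco, Villa and V\~u \cite{RVV} allowed unbiased random errors in $B$, and derived two classes of inertial primal-dual methods for coupled systems of inclusions. There each block of variables has its own preconditioner, but all blocks share one inertial sequence, which must be summable. Later work combines errors with non-vanishing inertia \cite{CSSV21,CoPe25}, still with the same parameters for all coordinates. Valkonen \cite{Val20} allows distinct primal and dual inertia for convex saddle problems, in a scheme with an added correction term.

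Our aim is to find how far the hypothesis on the inertia in \cite{RVV} can be weakened when each block receives its own sequence. We work in the setting of that paper.

\begin{problem}\label{p:1}
Let $\HH$ be a separable real Hilbert space, let $U\in\BL(\HH)$ be self-adjoint and strongly positive, and let $\beta>0$. Let $A\colon\HH\to2^{\HH}$ be maximally monotone, and let $B\colon\HH\to\HH$ satisfy
\begin{equation}\label{e:coco}
(\forall (x,y)\in\HH^2)\quad \scal{x-y}{Bx-By}\ge\beta\scal{Bx-By}{U(Bx-By)}.
\end{equation}
Find a point of $\PP=\{x\in\HH\mid 0\in Ax+Bx\}$, which is assumed to be non-empty.
\end{problem}

The answer separates the two classes of \cite{RVV}. Assume the step size conditions of that paper, unbiased errors with summable variances, constant relaxation, and inertial sequences of bounded variation that lie below a threshold independent of the monotone operators. Then the second class converges whatever the differences between these sequences are, and so does the first class on minimization problems. On general monotone inclusions, the first class converges if the sequences $(\alpha_n)$ and $(\alpha'_n)$ of any primal and dual blocks that are linked by a linear operator satisfy
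\begin{equation}\label{e:l2}
\sum_{n\in\NN}(\alpha_n-\alpha'_n)^2<+\infty.
\end{equation}

Our main result is that \eqref{e:l2} is also necessary for a guarantee covering all operators, when the differences are eventually monotone and the preconditioners and linear couplings are scalar. Reducing the step sizes does not help. If $\alpha_n-\alpha_n'$ has a nonzero limit, two rotations of the plane give exponential divergence. To reach the exact threshold we construct one monotone operator, in infinite dimension, along which the iterates rotate more and more slowly while their norm grows.

Section~\ref{s:2} collects the notation and a geometric lemma. Section~\ref{s:3} contains a convergence theorem for operator-valued inertia, followed by the counterexamples. The two classes of primal-dual methods are treated in Section~\ref{s:4}.

\section{Notation, background and preliminary results}\label{s:2}

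All Hilbert spaces are real and separable. A complex Hilbert space is regarded as a real one by taking the real part of its scalar product, so that multiplication by $\ii$ is skew. We write $\BL(\HH)$ for the bounded linear operators on $\HH$, $\weakly$ for weak convergence, and $\|x\|_T^2=\scal{Tx}{x}$ for $T$ self-adjoint and strongly positive. The graph of $A$ is $\gra A$ and its resolvent is $J_A=(\Id+A)^{-1}$. A single-valued $B$ is \emph{demiregular} at $x$ if $x_n\weakly x$ and $Bx_n\to Bx$ imply $x_n\to x$.

We use the following facts from \cite{BC11}. Every monotone operator has a maximally monotone extension. Adding a bounded skew operator preserves maximal monotonicity. The graph of a maximally monotone operator is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$. For a proper lower semicontinuous convex function $f$, the envelope $\min_y(f(y)+\frac12\|\cdot-y\|^2)$ has the nonexpansive gradient $\Id-\prox_f$. Note also that \eqref{e:coco} makes $B$ Lipschitz continuous and maximally monotone.

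A sequence $(a_n)$ in a normed space has \emph{bounded variation} if $\sum_n\|a_{n+1}-a_n\|<+\infty$. A real sequence is \emph{regular} if it is the sum of a sequence of bounded variation and a square summable one.

\begin{lemma}[{\cite[Theorem 1]{RS71}}]\label{l:rs}
Let $(\Phi_n)$, $(\xi_n)$, $(\zeta_n)$, $(\eta_n)$ be nonnegative random sequences adapted to a filtration $(\FF_n)$. Suppose that $\sum_n(\eta_n+\zeta_n)<+\infty$ a.s.\ and that $\E[\Phi_{n+1}|\FF_n]\le(1+\eta_n)\Phi_n+\zeta_n-\xi_n$ for every $n$. Then $(\Phi_n)$ converges and $\sum_n\xi_n<+\infty$ a.s.
\end{lemma}

\begin{lemma}\label{l:opial}
Let $\PP\subset\HH$ be non-empty and closed, let $T\in\BL(\HH)$ be self-adjoint and strongly positive, and let $(x_n)$ be a random sequence in $\HH$. Suppose that $(\|x_n-x\|_T)$ converges a.s.\ for each $x\in\PP$, and that a.s.\ all weak cluster points of $(x_n)$ lie in $\PP$. Then $(x_n)$ converges weakly a.s.\ to a $\PP$-valued random variable.
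\end{lemma}
\begin{proof}
We argue as in \cite[Proposition 2.3]{CoPq15}. Outside one null set, $(\|x_n-x\|_T)$ converges for all $x$ in a countable dense subset of $\PP$, hence for all $x\in\PP$. Opial's lemma applies to each such path. The limit is weakly measurable, hence measurable.
\end{proof}

The next lemma provides long monotone sets in $L^2=L^2(]0,+\infty[;\CC)$. We denote the variable by $h$.

\begin{lemma}\label{l:curve}
For every $\eta\in\left]0,1/2\right]$ there exist $R\ge1$, $\iota>0$, and $x_0\in L^2$ supported in $[0,R]$ with $\|x_0\|\le1$, having the following property. Let $\zeta_0,\dots,\zeta_N\in\CC$, and let $\psi_0,\dots,\psi_N$ be holomorphic on $\{|h|<R+1\}$. Suppose that, for all $n\le N$, all $k<n$, and all $h$ in this disc,
\begin{gather}
\re\zeta_k<\re\zeta_n,\qquad -\tfrac12\le\im\zeta_n\le1-\tfrac\eta2,\qquad\im\zeta_N\ge1-\eta,\label{e:c1}\\
|\psi_n(h)|\le\iota|h|^2,\qquad|\psi_n(h)-\psi_k(h)|\le\iota|h|^2\re(\zeta_n-\zeta_k).\label{e:c2}
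\end{gather}
Set $p_n(h)=x_0(h)\exp(-\ii h\zeta_n+\psi_n(h))$. Then $\|p_N\|^2\ge1/(8\eta)$ and, whenever $\delta_0\ge\dots\ge\delta_N$, the set
\[
\{(0,0)\}\cup\{(p_n,\ \ii\delta_nhp_n)\mid 0\le n\le N\}
\]
is monotone.
\end{lemma}
\begin{proof}
Fix a smooth $\vartheta\colon[0,+\infty[\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,+\infty[$, and set $x_0(h)=\vartheta(h/R)e^{-h}$. We shall choose $R\ge1/\eta$ first, and then $\iota$, with $e^{2\iota R^2}\le2$. This already gives
\[
\|p_N\|^2\ge\frac12\int_0^{R/2}e^{-2\eta h}\,dh\ge\frac1{8\eta}.
\]
Since multiplication by $\ii h$ is skew, $\scal{\ii\delta_nhp_n}{p_n}=0$ and, for $k<n$,
\[
\scal{\ii\delta_nhp_n-\ii\delta_khp_k}{p_n-p_k}=(\delta_k-\delta_n)I,
\qquad I=\re\int_0^\infty\ii h\,p_n\overline{p_k}\,dh.
\]
It remains to prove that $I\ge0$. Put
\[
a=2-\im\zeta_n-\im\zeta_k\in[\eta,3],\qquad b=\re(\zeta_n-\zeta_k)>0,\qquad E(h)=\psi_n(h)+\overline{\psi_k(\bar h)}.
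\]
Since $\int_0^\infty he^{-(a+\ii b)h}dh=(a+\ii b)^{-2}$, we have
\begin{equation}\label{e:I}
I=\frac{2ab}{(a^2+b^2)^2}+\re\int_0^\infty\ii\,\phi(h)e^{-\ii bh}\,dh,
\end{equation}
where $\phi=\phi_1+\phi_2$ and
\[
\phi_1(h)=he^{-ah}\big(\vartheta(h/R)^2-1\big),\qquad
\phi_2(h)=he^{-ah}\vartheta(h/R)^2\big(e^{E(h)}-1\big).
\]
The first term in \eqref{e:I} is at least $(\eta/50)\min\{b,b^{-3}\}$.

The function $\phi$ is smooth, it decays exponentially together with its derivatives, and $\phi(h)=O(h^3)$ at $0$. Three integrations by parts therefore bound the second term in \eqref{e:I} by $b^{-3}\int|\phi'''|$. This term also equals $\int(\re\phi\,\sin bh-\im\phi\,\cos bh)\,dh$, so it is bounded by $b\int h|\phi|+\int|\im\phi|$. Hence it suffices to arrange that
\begin{equation}\label{e:small}
\int_0^\infty\big(|\phi'''|+h|\phi|+b^{-1}|\im\phi|\big)\,dh\le\frac{\eta}{50}.
\end{equation}
The function $\phi_1$ is real and vanishes on $[0,R/2]$. Its contribution is at most a fixed multiple of $\int_{R/2}^\infty(1+h^2)e^{-\eta h}dh$, and we choose $R$ so that it is below $\eta/100$. By \eqref{e:c2} and the Cauchy estimates, $E$ and its first three derivatives are $O(\iota)$ on $[0,R]$, with a constant depending only on $R$. Moreover, $|\im E|=|\im(\psi_n-\psi_k)|\le\iota R^2b$ on $[0,R]$. So the contribution of $\phi_2$ is $O(\iota)$, uniformly in $a$ and $b$, and \eqref{e:small} holds for $\iota$ small.
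\end{proof}

\section{Main results}\label{s:3}

We first replace the inertial parameter in \cite[Algorithm 3.1]{RVV} by an operator.

\begin{algorithm}\label{a:1}
Fix $\varepsilon\in\left]0,\min\{1,\beta\}\right[$ and deterministic sequences $\gamma_n\in[\varepsilon,(2-\varepsilon)\beta]$, $\lambda_n\in[\varepsilon,1]$ and $K_n\in\BL(\HH)$. Given square integrable $\HH$-valued random variables $x_0=x_{-1}$ and $(r_n)$, iterate
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor\begin{array}{l}
w_n=x_n+K_n(x_n-x_{n-1})\\
p_n=J_{\gamma_nUA}(w_n-\gamma_nUr_n)\\
x_{n+1}=x_n+\lambda_n(p_n-x_n).
\end{array}\right.
\end{equation}
\end{algorithm}

The inertia enters the energy estimate through the vector field $z\mapsto\lambda_nK_n^*U^{-1}(z-x)$, with $x\in\PP$. Its contribution telescopes when this field is a gradient. The following definition describes fields that are gradients up to a residual.

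\begin{definition}
For $x\in\PP$ and $z\in\HH$, set
\[
\varrho_x(z)=\inf\{\|z-y\|+\|u+Bx\|\mid(y,u)\in\gra A\}.
\]
Thus $\varrho_x$ is nonexpansive and $\varrho_x(z)\le\|z-x\|$. Given $\chi>0$, an operator $G\in\BL(\HH)$ is \emph{$\chi$-tame} if, for each $x\in\PP$, some $\Psi\colon\HH\to\RR$ with a $\chi$-Lipschitz gradient satisfies
\begin{equation}\label{e:tame}
(\forall z\in\HH)\quad\|G(z-x)-\nabla\Psi(z)\|\le\chi\varrho_x(z),\qquad|\Psi(z)|\le\chi\varrho_x(z)\|z-x\|.
\end{equation}
\end{definition}

\begin{theorem}\label{t:conv}
Let $\chi>0$ and $l\in\NN$. There is $\alpha_0>0$, depending only on $\chi$, $l$, $\varepsilon$, $\beta$, $\|U\|$ and $\|U^{-1}\|$, with the following property. In Algorithm~\ref{a:1}, let $(x_n)$ be adapted to a filtration $(\FF_n)$, and assume that:
\begin{enumerate}
\item $\E[r_n|\FF_n]=Bw_n$ for every $n$, and $\sum_n\E[\|r_n-Bw_n\|^2|\FF_n]<+\infty$ a.s.
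\item $\lambda_nK_n^*U^{-1}=S_n+E_n+\sum_{j=1}^lt_{j,n}G_j$, where the $S_n$ are self-adjoint, the sequences $(S_n)_n$ and $(t_{j,n})_n$ have bounded variation, $\sum_n\|E_n\|^2<+\infty$, and the $G_j$ are $\chi$-tame.
\item $\limsup_n\big(\|K_n\|+\|S_n\|+\sum_j|t_{j,n}|\big)\le\alpha_0$.
\end{enumerate}
Then there is a $\PP$-valued random variable $\overline x$ such that $x_n\weakly\overline x$ and $Bx_n\to B\overline x$ a.s. In particular, $x_n\to\overline x$ a.s.\ if $B$ is demiregular at $\overline x$.
\end{theorem}
\begin{proof}
Fix $x\in\PP$ and set $P=U^{-1}$,
\begin{gather*}
\Delta_n=x_n-x_{n-1},\qquad\varphi_n=\|x_n-x\|_P^2,\qquad b_n=Bw_n-Bx,\qquad e_n=r_n-Bw_n,\\
\Sigma_n=\E[\|e_n\|^2|\FF_n],\qquad R_n=\E[\|w_n-p_n\|^2+\|\Delta_{n+1}\|^2+\|b_n\|^2\,|\FF_n].
\end{gather*}
The positive constants $c$ and $C$ below depend only on the quantities listed in the statement. The definition of $p_n$ reads
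\begin{equation}\label{e:incl}
\gamma_n^{-1}P(w_n-p_n)-r_n\in Ap_n.
\end{equation}
Since $-Bx\in Ax$, the monotonicity of $A$ and \eqref{e:coco} give
\begin{align*}
\|p_n-x\|_P^2\le{}&\|w_n-x\|_P^2-\|w_n-p_n\|_P^2-2\gamma_n\beta\|b_n\|_U^2\\
&+2\gamma_n\scal{b_n+e_n}{w_n-p_n}-2\gamma_n\scal{e_n}{w_n-x}.
\end{align*}
The form $(s,t)\mapsto s^2-2\gamma_nst+2\gamma_n\beta t^2$ is positive definite uniformly in $n$, because its determinant is at least $\varepsilon^2\beta$. The last term above has zero conditional mean, and Young's inequality absorbs $\scal{e_n}{w_n-p_n}$. We also have
\[
\varphi_{n+1}\le(1-\lambda_n)\varphi_n+\lambda_n\|p_n-x\|_P^2,\qquad\|\Delta_{n+1}\|\le\|w_n-p_n\|+\|K_n\Delta_n\|.
\]
Expanding $\|w_n-x\|_P^2$, we arrive at
\begin{equation}\label{e:basic}
\E[\varphi_{n+1}|\FF_n]+cR_n\le\varphi_n+2\scal{\Delta_n}{\lambda_nK_n^*P(x_n-x)}+C\|K_n\Delta_n\|^2+C\Sigma_n.
\end{equation}
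Inserting the pair \eqref{e:incl} in the definition of $\varrho_x(x_n)$, which is $\FF_n$-measurable, yields
\begin{equation}\label{e:res}
\varrho_x(x_n)^2\le C(R_n+\Sigma_n).
\end{equation}

Put $a=2\alpha_0\le1$, and consider only indices $n$ so large that the quantity in (iii) is at most $a$. Let $\Psi_j$ be associated with $G_j$ and $x$ by \eqref{e:tame}, and define
\[
\Theta_n(z)=\tfrac12\scal{S_n(z-x)}{z-x}+\sum_jt_{j,n}\Psi_j(z).
\]
Then $|\Theta_n(z)|\le Ca\|z-x\|^2$, the gradient of $\Theta_n$ is $Ca$-Lipschitz, and $|\Theta_{n+1}(z)-\Theta_n(z)|$ is at most a summable multiple of $\|z-x\|^2$. We use (ii), \eqref{e:tame}, \eqref{e:res} and the two inequalities
\begin{align*}
\scal{\Delta_n}{\nabla\Theta_n(x_n)}&\le\Theta_n(x_n)-\Theta_n(x_{n-1})+Ca\|\Delta_n\|^2,\\
2\scal{\Delta_n}{E_n(x_n-x)}&\le a\|\Delta_n\|^2+a^{-1}\|E_n\|^2\|x_n-x\|^2.
\end{align*}
They show that, for some summable deterministic sequence $(\eta_n)$,
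\begin{equation}\label{e:cross}
2\scal{\Delta_n}{\lambda_nK_n^*P(x_n-x)}\le2\Theta_{n+1}(x_n)-2\Theta_n(x_{n-1})+Ca(\|\Delta_n\|^2+R_n+\Sigma_n)+\eta_n\varphi_n.
\end{equation}
Set $\Phi_n=\varphi_n-2\Theta_n(x_{n-1})+\frac c2\|\Delta_n\|^2$. If $a$ is small enough, then $\Phi_n\ge\varphi_n/2$, and \eqref{e:basic} and \eqref{e:cross} give
\[
\E[\Phi_{n+1}|\FF_n]\le(1+2\eta_n)\Phi_n+C\Sigma_n-\tfrac c4\big(\|\Delta_n\|^2+R_n\big).
\]
By Lemma~\ref{l:rs}, almost surely, $(\Phi_n)$ converges, $(x_n)$ is bounded, $\Delta_n\to0$ and $R_n\to0$. Hence $\varrho_x(x_n)\to0$ and $Bw_n\to Bx$. Since $B$ is Lipschitz continuous, also $Bx_n\to Bx$.

By \eqref{e:tame}, $\Psi_j(x_n)\to0$. Therefore $\|x_n-x\|^2_{P-S}$ converges a.s., where $S=\lim S_n$. The operator $P-S$ does not depend on $x$, and it is strongly positive for small $a$. Let $z$ be a weak cluster point of $(x_n)$. Since $\varrho_x(x_n)\to0$ and $Bx_n\to Bx$, the closedness of $\gra A$ and $\gra B$ gives $-Bx\in Az$ and $Bz=Bx$. Thus $z\in\PP$, and Lemma~\ref{l:opial} concludes the proof.
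\end{proof}

\begin{corollary}\label{c:diag}
Under assumption {\rm(i)} of Theorem~\ref{t:conv}, its conclusions hold in each of the following cases.
\begin{enumerate}
\item $\sum_n\|K_n\|^2<+\infty$.
\item $\HH=\HH_1\oplus\dots\oplus\HH_m$, $U=\diag(U_i)$, $K_n=\diag(\alpha_{i,n}\Id)$, each $(\lambda_n\alpha_{i,n})_n$ is regular, and $\limsup_n\|K_n\|\le\alpha_0/(1+\|U^{-1}\|)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $l=0$. In case (i) take $S_n=0$. In case (ii) take $S_n=\widetilde K_nU^{-1}$, where the diagonal operator $\widetilde K_n$ is formed from the parts of bounded variation of the sequences $(\lambda_n\alpha_{i,n})_n$.
\end{proof}

We turn to the lower bound. It concerns the noise-free iteration with one primal and one dual block in a Hilbert space $\XX$. Given maximally monotone operators $A_1$ and $B_1$ on $\XX$, and starting from $(x_{-1},v_{-1})=(x_0,v_0)$, it reads
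\begin{equation}\label{e:two}
(\forall n\in\NN)\quad
\left\lfloor\begin{array}{l}
c_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad d_n=v_n+\alpha'_n(v_n-v_{n-1})\\
p_n=J_{\tau A_1}(c_n-\tau\ell d_n)\\
q_n=J_{\sigma B_1^{-1}}\big(d_n+\sigma\ell(2p_n-c_n)\big)\\
x_{n+1}=x_n+\lambda(p_n-x_n),\qquad v_{n+1}=v_n+\lambda(q_n-v_n).
\end{array}\right.
\end{equation}
Its purpose is to solve $-\ell v\in A_1x$, $\ell x\in B_1^{-1}v$.

\begin{theorem}\label{t:div}
Let $\tau,\sigma>0$, $\ell\in\RR\setminus\{0\}$, $\lambda\in\left]0,1\right]$ and $\overline\alpha\in[0,1[$. Let $(\alpha_n)$ and $(\alpha'_n)$ be sequences of bounded variation in $[0,\overline\alpha]$, and set $\kappa_n=\alpha_n-\alpha_n'$.
\begin{enumerate}
\item If $\lim\kappa_n\ne0$, there are skew linear operators $A_1$, $B_1$ on $\XX=\RR^2$ and a starting point for which $\|x_n\|$ in \eqref{e:two} grows exponentially.
\item If $(\kappa_n)$ is eventually monotone and $\sum_n\kappa_n^2=+\infty$, there are a separable Hilbert space $\XX$, a maximally monotone $A_1$ with $0\in A_10$, a skew $B_1\in\BL(\XX)$, and a starting point for which $\sup_n\|x_n\|=+\infty$ in \eqref{e:two}.
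\end{enumerate}
In both cases $(0,0)$ solves the inclusion.
\end{theorem}

Dividing the primal variables by $\sqrt\tau$ and the dual ones by $\sqrt\sigma$ replaces $\ell$ by $\ell\sqrt{\tau\sigma}$ and rescales the operators. We may therefore assume $\tau=\sigma=1$. Set $\mu=1/\lambda$.

We first study \eqref{e:two} in $\CC$, with $B_1^{-1}=\ii\ell/\rho$ and with $A_1$ replaced at step $n$ by $\ii\ell\rho+\ii\delta_nh$. That is, the two resolvent steps become
\begin{equation}\label{e:scalar}
(1+\ii\ell\rho+\ii\delta_nh)p_n=c_n-\ell d_n,\qquad(1+\ii\ell/\rho)q_n=d_n+\ell(2p_n-c_n),
\end{equation}
and we start from $x_0=1$, $v_0=-\ii\rho$. For $h=0$ this point is stationary. For small $h$ the motion is governed by
\begin{equation}\label{e:mass}
\mm_n=(\mu-\alpha_n)+\rho^2(\mu-\alpha_n')+\ii\rho\ell\kappa_n.
\end{equation}

\begin{lemma}\label{l:scalar}
Let $\ell$, $\lambda$, $(\alpha_n)$, $(\alpha'_n)$ be as in Theorem~\ref{t:div}. There exist a real $\rho\neq0$ of any prescribed sign, $\omega\in\left]0,1\right[$, and positive constants $c_0$, $C$, $r_0$ with the following property. Let $(\delta_n)$ be any positive sequence with $\omega\delta_n\le\delta_{n+1}\le\delta_n$. For $h\in\CC$ with $\delta_0|h|<r_0$, the recursion \eqref{e:scalar} is well defined and
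\[
p_n=\exp(-\ii h\zeta_n+\psi_n(h)),\qquad|p_n|\le2|x_n|.
\]
Here $\zeta_n$ does not depend on $h$, $\psi_n$ is holomorphic, and, for all $n$ and all $k<n$,
\begin{gather}
|\zeta_{n+1}-\zeta_n|\le C\delta_n,\qquad\re(\zeta_{n+1}-\zeta_n)\ge c_0\delta_n,\label{e:z1}\\
\Big|\zeta_n-\sum_{j=0}^n\frac{\delta_j}{\mm_j}\Big|\le C\delta_0,\label{e:z2}\\
|\psi_n(h)|\le C|h|^2\sum_{j=0}^n\delta_j^2,\qquad|\psi_n(h)-\psi_k(h)|\le C|h|^2\sum_{j=k}^n\delta_j^2.\label{e:z3}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: a contractive state.} Set $\xi_n=x_n-x_{n-1}$, $y_n=v_n+\ii\rho x_n$, $g_n=\ii\delta_nhp_n$, and
\begin{align*}
u_n&=c_n-p_n=\alpha_n\xi_n-\mu\xi_{n+1},\\
u'_n&=d_n-q_n=\alpha'_n(y_n-y_{n-1})-\mu(y_{n+1}-y_n)-\ii\rho(\alpha'_n\xi_n-\mu\xi_{n+1}),\\
Y_n&=q_n+\ii\rho p_n=y_n+\mu(y_{n+1}-y_n).
\end{align*}
Then \eqref{e:scalar} is equivalent to
\begin{equation}\label{e:sys}
u_n-\ell u'_n-\ell Y_n=g_n,\qquad Y_n=-\ii(\rho/\ell)(u'_n-\ell u_n).
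\end{equation}
Regard $g_n$ as an input and $(\xi_{n+1},y_{n+1})$ as the unknown. The matrix of this system does not involve $\alpha_n$ or $\alpha'_n$. The system makes sense at $\rho=0$, where its unique solution is
\[
y_{n+1}=(1-\lambda)y_n,\qquad\xi_{n+1}=\lambda\big(\alpha_n\xi_n-\ell y_n-\ell\alpha'_n(y_n-y_{n-1})-g_n\big).
\]
Hence, for small $\rho$, the state $s_n=(\xi_n,y_n,y_{n-1})\in\CC^3$ satisfies
\begin{equation}\label{e:state}
s_0=0,\qquad s_{n+1}=F_ns_n-g_n\ff.
\end{equation}
The matrix $F_n$ is an affine function of $(\alpha_n,\alpha'_n)$, both $F_n$ and $\ff$ are smooth in $\rho$, and $\ff=(\lambda,0,0)$ at $\rho=0$.

We denote components by superscripts, and use the norm $\|s\|=|s^1|+8\mu|\ell||s^2|+2|\ell||s^3|$. At $\rho=0$, the formulas above give $\|F_n\|\le\max\{\overline\alpha,1-\lambda/2\}$. Choose $\omega<1$ so close to $1$ that
\[
\omega^3>\max\{\overline\alpha,1-\lambda/2\},\qquad2c_0:=\omega-\frac{\mu-1}{\mu-\overline\alpha/\omega}>0.
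\]
Then $\|F_n\|\le\omega^3$ for all $n$ and all small $\rho$.

\emph{Step 2: the first order term.} Define
\[
\theta_0=0,\qquad\theta_{n+1}=F_n\theta_n+\delta_n\ff,\qquad\zeta_n=\theta^1_1+\dots+\theta^1_n+\mu\theta^1_{n+1}.
\]
Since $\delta_{n+1}\ge\omega\delta_n$, we have $\|\theta_n\|\le C\delta_n$, uniformly for small $\rho$. Let $\widehat\theta_n$ be the value of $\theta_n$ at $\rho=0$. The difference $\theta_n-\widehat\theta_n$ obeys the same recursion with an input of size $O(|\rho|\delta_n)$, so $\|\theta_n-\widehat\theta_n\|\le C|\rho|\delta_n$.

The last two components of $\widehat\theta_n$ vanish, and $\mu\widehat\theta^1_{n+1}=\alpha_n\widehat\theta^1_n+\delta_n$. By induction,
\[
\lambda\delta_n\le\widehat\theta^1_{n+1}\le\frac{\delta_n}{\mu-\overline\alpha/\omega}.
\]
Hence $\zeta_{n+1}-\zeta_n=\mu\theta^1_{n+2}-(\mu-1)\theta^1_{n+1}$ is at least $2c_0\delta_n$ at $\rho=0$. We now fix a small $\rho\neq0$ of the prescribed sign, and obtain \eqref{e:z1}.

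Let $\theta^*_n=(\Id-F_n)^{-1}\ff$. This is the constant state of \eqref{e:sys} for frozen parameters $(\alpha_n,\alpha'_n)$ and input $-1$. If $\xi$ is its first component, then $u=-(\mu-\alpha_n)\xi$ and $u'=\ii\rho(\mu-\alpha'_n)\xi$. Eliminating $Y$ from \eqref{e:sys} gives
\[
-1=(1-\ii\rho\ell)u+(\ii\rho-\ell)u'=-\mm_n\xi,
\]
so $\xi=1/\mm_n$. The sequence $(\theta_n^*)$ has bounded variation and $(\delta_n)$ is nonincreasing, so the total variation of $(\delta_n\theta^*_n)$ is at most $C\delta_0$. Since $\theta_{n+1}-\delta_n\theta_n^*=F_n(\theta_n-\delta_n\theta^*_n)$ and $\|F_n\|\le\omega^3$, it follows that $\sum_n\|\theta_{n+1}-\delta_n\theta^*_n\|\le C\delta_0$. This proves \eqref{e:z2}.

\emph{Step 3: the remainder.} Take $r_0<1$, so that \eqref{e:scalar} can be solved. As long as $x_n\ne0$, set $\pi_n=s_n/x_n$ and $\widetilde\pi_n=s_{n+1}/x_n$. Then $x_{n+1}=x_n(1+\widetilde\pi_n^1)$ and $p_n=x_n(1+\mu\widetilde\pi^1_n)$, and \eqref{e:state} becomes
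\[
\widetilde\pi_n=F_n\pi_n-\ii\delta_nh(1+\mu\widetilde\pi_n^1)\ff,\qquad\pi_{n+1}=\frac{\widetilde\pi_n}{1+\widetilde\pi_n^1}.
\]
If $\|\pi_n\|+\delta_n|h|$ is below a fixed threshold, then $|\mu\widetilde\pi_n^1|\le1/2$, and both $\widetilde\pi_n$ and $\pi_{n+1}$ equal
\[
F_n\pi_n-\ii\delta_nh\ff+O(\|\pi_n\|^2+\delta_n^2|h|^2).
\]
We claim that $\|\pi_n+\ii h\theta_n\|\le C_1\delta_n^2|h|^2$ for a suitable $C_1$. This is true for $n=0$. If it is true for $n$ and $C_1r_0\le1$, then $\|\pi_n\|\le(C+1)\delta_n|h|$. For $r_0$ small we get, with $C_2$ independent of $C_1$,
\[
\|\pi_{n+1}+\ii h\theta_{n+1}\|\le(\omega^3C_1+C_2)\delta_n^2|h|^2\le(\omega C_1+\omega^{-2}C_2)\delta_{n+1}^2|h|^2.
\]
The induction closes with $C_1=C_2/(\omega^2(1-\omega))$.

In particular, $\widetilde\pi^1_n=-\ii h\theta^1_{n+1}+O(\delta_n^2|h|^2)$ and $|p_n|\le2|x_n|$. Using the principal logarithm, we obtain the stated form of $p_n$ with
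\[
\psi_n(h)=\sum_{j<n}\big[\log(1+\widetilde\pi_j^1)+\ii h\theta^1_{j+1}\big]+\big[\log(1+\mu\widetilde\pi^1_n)+\ii h\mu\theta^1_{n+1}\big].
\]
The bracket of index $j$ is holomorphic and $O(\delta_j^2|h|^2)$, which gives \eqref{e:z3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:div}]
In both cases $\kappa_n$ has a constant sign for large $n$. Choose the sign of $\rho$ so that $\rho\ell\kappa_n<0$ for these $n$. By \eqref{e:mass}, there is $c_1>0$ such that
\begin{equation}\label{e:gain}
\im(1/\mm_n)=-\rho\ell\kappa_n/|\mm_n|^2\ge c_1|\kappa_n|\quad\text{for large }n.
\end{equation}
Throughout, $B_1$ is multiplication by $-\ii\rho/\ell$, so that $B_1^{-1}=\ii\ell/\rho$.

(i): Take $\XX=\CC$ and $A_1=\ii(\ell\rho+\delta)$. Lemma~\ref{l:scalar}, with $h=1$ and $\delta_n\equiv\delta$, gives
\begin{equation}\label{e:const}
\log|p_n|\ge\delta\sum_{j\le n}\im(1/\mm_j)-C\delta-C(n+1)\delta^2.
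\end{equation}
By \eqref{e:gain}, the right-hand side grows linearly if $\delta>0$ is small. We conclude with $|x_n|\ge|p_n|/2$.

(ii): There is a positive nonincreasing sequence $(k_n)$ with $\sum_nk_n^2=+\infty$ and $k_n\le|\kappa_n|$ for large $n$. Indeed, we may take $k_n=|\lim\kappa_j|/2$ if this number is not zero, and $k_n=|\kappa_{\max\{n,n_0\}}|$ with $n_0$ large otherwise. For $t>0$ set
\[
\delta_n=t\max_{j\le n}\omega^{n-j}k_j.
\]
Then $\omega\delta_n\le\delta_{n+1}\le\delta_n$, $\delta_0=tk_0$, $\delta_n\ge tk_n$, and
\begin{equation}\label{e:sq}
\sum_{j\le n}\delta_j^2\le\frac{t^2}{1-\omega^2}\sum_{j\le n}k_j^2.
\end{equation}
In what follows $C$ is independent of $t$ and $n$. By \eqref{e:z2} and \eqref{e:gain},
\begin{equation}\label{e:grow}
\im\zeta_n\ge c_1t\sum_{j\le n}k_j^2-Ct.
\end{equation}

Fix $\eta\in\left]0,1/2\right]$, and let $R$, $\iota$, $x_0$ be given by Lemma~\ref{l:curve}. Since the series in \eqref{e:grow} diverges, there is a first index $N$ with $\im\zeta_N\ge1-\eta$. For small $t$, \eqref{e:z1}, \eqref{e:z2} and \eqref{e:grow} give \eqref{e:c1}. As $\im\zeta_N\le1$, \eqref{e:grow} also gives $t\sum_{j\le N}k_j^2\le C$, and then $\sum_{j\le N}\delta_j^2\le Ct$ by \eqref{e:sq}. Moreover, for $k<n$,
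\[
\sum_{j=k}^n\delta_j^2\le2\delta_0\sum_{j=k}^{n-1}\delta_j\le Ct\re(\zeta_n-\zeta_k).
\]
For $t$ small, we thus have $\delta_0(R+1)<r_0$, and \eqref{e:z3} implies \eqref{e:c2}.

Multiply the solution of \eqref{e:scalar} by $x_0(h)$, for each $h\in[0,R]$. This produces elements $x_n,v_n,c_n,d_n,p_n,q_n$ of $L^2$ with $v_0=-\ii\rho x_0$. By Lemma~\ref{l:curve}, there is a maximally monotone operator $M_\eta$ on $L^2$ such that
\[
0\in M_\eta0,\qquad\ii\delta_nhp_n\in M_\eta p_n\quad(0\le n\le N).
\]
The first equation in \eqref{e:scalar} now says that $p_n=J_{\ii\ell\rho+M_\eta}(c_n-\ell d_n)$ for $n\le N$. So, up to index $N$, these elements are the iterates of \eqref{e:two} for the single operator $A_1=\ii\ell\rho+M_\eta$. They satisfy
\[
\|x_0\|\le1,\qquad\|x_N\|\ge\|p_N\|/2\ge(32\eta)^{-1/2}.
\]

Finally, let $\XX$ be the Hilbert direct sum of copies of $L^2$ indexed by $j\ge1$. On the $j$th copy take $\eta=16^{-j}$, use the operator $x\mapsto2^{-j}M_\eta(2^jx)$, and multiply the starting point above by $2^{-j}$. Let $M$ be the direct sum of these operators. Their resolvents are nonexpansive and fix $0$, so $\Id+M$ is onto and $M$ is maximally monotone, with $0\in M0$. The number $\rho$ does not depend on $\eta$, and we set $A_1=\ii\ell\rho+M$. The starting point belongs to $\XX\times\XX$, and \eqref{e:two} acts on each copy separately. At some index the $j$th component of $x_n$ has norm at least $2^j/\sqrt{32}$. Hence $\sup_n\|x_n\|=+\infty$.
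\end{proof}

\begin{remark}
When $\kappa_n=O(n^{-1/2})$, the right-hand side of \eqref{e:const} is bounded above uniformly in $n$ and $\delta$. This is why the proof of (ii) lets the frequency decrease with $n$, and Lemma~\ref{l:curve} is what allows one fixed operator to do so. We do not know whether a linear or a finite-dimensional example exists in that range.
\end{remark}

\begin{remark}
We relate these results to earlier work.
\begin{enumerate}
\item Corollary~\ref{c:diag}(i) contains \cite[Theorem 3.2]{RVV}. It replaces summability by square summability, and needs no a priori bound on $\|x_n-x_{n-1}\|$. For a common scalar parameter, even square summability is unnecessary, by Corollary~\ref{c:diag}(ii) with $m=1$. That case is known without stochastic errors, with explicit bounds on the inertia \cite{AA01,LP15,CoPe25}; see \cite{CSSV21} for a stochastic forward-backward-forward method. We have not tried to optimize $\alpha_0$.
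\item Planar rotations are a standard test for splitting methods \cite{Ryu20,CoPe25}. Prescribing an orbit and then extending the operator is the approach of Genel and Lindenstrauss \cite{GL75}, who used it to disprove strong convergence of an averaged iteration. We know of no earlier necessary condition on the difference between primal and dual inertia.
\end{enumerate}
\end{remark}

\section{Applications to composite inclusions with parallel sums}\label{s:4}

We now consider the coupled system of \cite[Problem 4.1]{RVV}. Its constant terms are absorbed in the operators $A_i$ and $B_k$.

\begin{problem}\label{p:2}
Let $\KK=\KK_1\oplus\dots\oplus\KK_m$ and $\GG=\GG_1\oplus\dots\oplus\GG_s$ be Hilbert spaces, and let $\bs L=(L_{k,i})\colon\KK\to\GG$ be bounded and linear. Let $A_i$ be maximally monotone on $\KK_i$, and let $B_k$ and $D_k$ be maximally monotone on $\GG_k$, with $D_k^{-1}\colon\GG_k\to\GG_k$. Let $V_i\in\BL(\KK_i)$ and $W_k\in\BL(\GG_k)$ be self-adjoint and strongly positive. Denote by $\bs A$, $\bs B$, $\bs D$, $\bs V$, $\bs W$ the corresponding block diagonal operators. Let $\bs C\colon\KK\to\KK$, and suppose that, for some $\nu_0,\mu_0>0$ and all $x,x'\in\KK$, $v,v'\in\GG$,
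\begin{align*}
\scal{x-x'}{\bs Cx-\bs Cx'}&\ge\nu_0\|\bs Cx-\bs Cx'\|_{\bs V}^2,\\
\scal{v-v'}{\bs D^{-1}v-\bs D^{-1}v'}&\ge\mu_0\|\bs D^{-1}v-\bs D^{-1}v'\|^2_{\bs W}.
\end{align*}
Find a point in the set $\ZZ$, assumed non-empty, of pairs $(x,v)$ such that
\[
-\bs L^*v\in\bs Ax+\bs Cx,\qquad\bs Lx\in\bs B^{-1}v+\bs D^{-1}v.
\]
\end{problem}

For $(x,v)\in\ZZ$, the point $x$ solves $0\in\bs Ax+\bs L^*(\bs B\,\square\,\bs D)(\bs Lx)+\bs Cx$, where $\bs B\,\square\,\bs D=(\bs B^{-1}+\bs D^{-1})^{-1}$, and $v$ solves the dual inclusion.

Number the blocks of $\HH=\KK\oplus\GG$ from $1$ to $m+s$, and let $\Pi_j$ be the projector onto block $j$. Set $\varkappa=\|\sqrt{\bs W}\bs L\sqrt{\bs V}\|$ and
\begin{gather*}
\bs M(x,v)=\bs Ax\times\bs B^{-1}v,\qquad\bs S(x,v)=(\bs L^*v,-\bs Lx),\qquad\bs Q(x,v)=(\bs Cx,\bs D^{-1}v),\\
P_0=\begin{pmatrix}\bs V^{-1}&0\\0&\bs W^{-1}\end{pmatrix},\quad
P_1=\begin{pmatrix}\bs V^{-1}&-\bs L^*\\-\bs L&\bs W^{-1}\end{pmatrix},\quad
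P_2=\begin{pmatrix}\bs V^{-1}&0\\0&\bs W^{-1}-\bs L\bs V\bs L^*\end{pmatrix}.
\end{gather*}
The step size conditions of \cite{RVV} for the two classes can be written as
\begin{align}
&\min\{\nu_0,\mu_0\}>\tfrac12\quad\text{and}\quad\Big(1-\frac1{2\nu_0}\Big)\Big(1-\frac1{2\mu_0}\Big)>\varkappa^2,\label{e:s1}\\
&\min\{\nu_0,\mu_0(1-\varkappa^2)\}>\tfrac12.\label{e:s2}
\end{align}
The next lemma is the usual reduction to Problem~\ref{p:1}; see \cite{CCPV14,RVV}.

\begin{lemma}\label{l:red}
Problem~\ref{p:2} is an instance of Problem~\ref{p:1} with $A=\bs M+\bs S$, $B=\bs Q$, $\PP=\ZZ$ and some $\beta>1/2$. One can take $U=P_1^{-1}$ under \eqref{e:s1}, and $U=P_2^{-1}$ under \eqref{e:s2}.
\end{lemma}
\begin{proof}
The operator $\bs M+\bs S$ is maximally monotone. With $\Lambda=\diag(\nu_0\bs V,\mu_0\bs W)$, we have $\scal{z-z'}{\bs Qz-\bs Qz'}\ge\|\bs Qz-\bs Qz'\|_\Lambda^2$. So it suffices to have $U^{-1}\succeq\beta\Lambda^{-1}$. Since $|\scal{\bs Lx}{v}|\le\varkappa\|x\|_{\bs V^{-1}}\|v\|_{\bs W^{-1}}$, this holds for $P_1$ when $\beta<\min\{\nu_0,\mu_0\}$ and $(1-\beta/\nu_0)(1-\beta/\mu_0)\ge\varkappa^2$. Since $\bs L\bs V\bs L^*\preceq\varkappa^2\bs W^{-1}$, it holds for $P_2$ when $\beta=\min\{\nu_0,\mu_0(1-\varkappa^2)\}$.
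\end{proof}

\begin{lemma}\label{l:tame}
Let $A=\bs M+\bs S$ and $B=\bs Q$. If the $j$th block of $\bs M$ is the subdifferential of a proper lower semicontinuous convex function $f$, then $\Pi_j\bs S$ is $\chi$-tame, with $\chi$ depending only on $\|\bs L\|$.
\end{lemma}
\begin{proof}
Fix $\overline z\in\ZZ$, and put $\overline g=-(\bs S\overline z+\bs Q\overline z)_j\in\partial f(\overline z_j)$. The function
\[
f_0(y)=f(\overline z_j+y)-f(\overline z_j)-\scal{\overline g}{y}
\]
is nonnegative and vanishes at $0$. Define
\[
F(y,g)=\tfrac12\|g\|^2-\min_{y'}\big(f_0(y')+\tfrac12\|y+g-y'\|^2\big).
\]
Then $\nabla F$ is Lipschitz continuous with an absolute constant, and $\nabla F(0,0)=0$. For $z\in\HH$ set
\[
y=(z-\overline z)_j,\qquad g=-(\bs S(z-\overline z))_j,\qquad\Psi(z)=F(y,g),\qquad d=y-\prox_{f_0}(y+g).
\]
We have $\nabla F(y,g)=(-g-d,-d)$. By the chain rule,
\begin{equation}\label{e:grad}
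\|\Pi_j\bs S(z-\overline z)-\nabla\Psi(z)\|\le(1+\|\bs L\|)\|d\|.
\end{equation}

Let $(z',u')\in\gra(\bs M+\bs S)$, and set
\[
r=\|z-z'\|+\|u'+\bs Q\overline z\|,\qquad y'=(z'-\overline z)_j,\qquad g'=(u'+\bs Q\overline z-\bs S(z'-\overline z))_j.
\]
Then $g'\in\partial f_0(y')$, $\|y-y'\|\le r$ and $\|g-g'\|\le(1+\|\bs L\|)r$. Since $y'=\prox_{f_0}(y'+g')$, we get $\|d\|\le(3+\|\bs L\|)r$.

Next, $F(y',g')=-f_0(y')$ and $0\le f_0(y')\le\scal{g'}{y'}$. The last number is the contribution of block $j$ to
\[
\scal{u'+\bs Q\overline z-\bs S(z'-\overline z)}{z'-\overline z}=\scal{u'+\bs Q\overline z}{z'-\overline z}.
\]
Every block contributes a nonnegative amount, because each block of $\bs M$ is monotone. Hence $|F(y',g')|\le r(\|z-\overline z\|+r)$. By the properties of $\nabla F$, it follows that $|\Psi(z)|\le Cr(\|z-\overline z\|+r)$, with $C$ depending only on $\|\bs L\|$. Letting $r$ decrease to $\varrho_{\overline z}(z)\le\|z-\overline z\|$ in this bound and in \eqref{e:grad}, we obtain \eqref{e:tame}.
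\end{proof}

Both classes of methods generate $z_n=(x_n,v_n)$ from $z_{-1}=z_0$ by
\begin{equation}\label{e:common}
K_n=\sum_{j=1}^{m+s}\alpha_{j,n}\Pi_j,\qquad(c_n,d_n)=z_n+K_n(z_n-z_{n-1}),\qquad z_{n+1}=z_n+\lambda_n\big((p_n,q_n)-z_n\big).
\end{equation}
They differ in the computation of $(p_n,q_n)$, which uses random estimates $a_n$ of $\bs Cc_n$ and $b_n$ of $\bs D^{-1}d_n$.

\begin{assumption}\label{as}
The parameters $\lambda_n\in[\varepsilon,1]$, where $\varepsilon>0$, and $\alpha_{j,n}\in[0,1[$ are deterministic, and each $(\lambda_n\alpha_{j,n})_n$ is regular. The variables $z_0$ and $r_n=(a_n,b_n)$ are square integrable. For some filtration $(\FF_n)$ to which $(z_n)$ is adapted,
\[
\E[r_n|\FF_n]=\bs Q(c_n,d_n)\quad(n\in\NN),\qquad\sum_n\E[\|r_n-\bs Q(c_n,d_n)\|^2|\FF_n]<+\infty\quad\text{a.s.}
\]
\end{assumption}

Under this assumption there are real sequences $(\widetilde\alpha_{j,n})_n$ of bounded variation such that $\widetilde K_n=\sum_j\widetilde\alpha_{j,n}\Pi_j$ satisfies $\sum_n\|\lambda_nK_n-\widetilde K_n\|^2<+\infty$. Note that $\limsup\|\widetilde K_n\|\le\limsup\|K_n\|$, and that $\widetilde K_nP_0$ is self-adjoint.

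Below, $\alpha_*\in\left]0,1\right[$ denotes a constant that depends only on $\varepsilon$, $m$, $s$, $\nu_0$, $\mu_0$, $\varkappa$ and the norms of $\bs L$, $\bs V^{\pm1}$, $\bs W^{\pm1}$.

\subsection{The first class of primal-dual methods}

\begin{algorithm}\label{a:first}
Iterate \eqref{e:common} with
\[
p_n=J_{\bs V\bs A}\big(c_n-\bs V(\bs L^*d_n+a_n)\big),\qquad
q_n=J_{\bs W\bs B^{-1}}\big(d_n+\bs W(\bs L(2p_n-c_n)-b_n)\big).
\]
\end{algorithm}

When all blocks have the same inertia, this is the method of \cite[Section 4.1]{RVV}.

\begin{theorem}\label{t:first}
Under \eqref{e:s1}, there is $\alpha_*$ with the following property. Let Assumption~\ref{as} hold in Algorithm~\ref{a:first}, let $\limsup_n\|K_n\|\le\alpha_*$, and suppose that one of the following conditions is satisfied.
\begin{enumerate}
\item $\sum_n(\alpha_{i,n}-\alpha_{m+k,n})^2<+\infty$ whenever $L_{k,i}\ne0$.
\item Every $A_i$ and every $B_k$ is the subdifferential of a proper lower semicontinuous convex function.
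\end{enumerate}
Then $(x_n,v_n)$ converges weakly a.s.\ to a $\ZZ$-valued random variable $(\overline x,\overline v)$. Moreover, $\bs Cx_n\to\bs C\overline x$ and $\bs D^{-1}v_n\to\bs D^{-1}\overline v$ a.s.
\end{theorem}
\begin{proof}
The two resolvent steps amount to
\[
P_1(c_n-p_n,d_n-q_n)-r_n\in(\bs M+\bs S)(p_n,q_n).
\]
By Lemma~\ref{l:red}, we have an instance of Algorithm~\ref{a:1} with $U=P_1^{-1}$ and $\gamma_n=1$, after decreasing $\varepsilon$ if necessary. It remains to verify assumption (ii) of Theorem~\ref{t:conv}. The square summable term $(\lambda_nK_n-\widetilde K_n)P_1$ goes into $E_n$, so we need only decompose $\widetilde K_nP_1$.

(i): Take $S_n=(\widetilde K_nP_1+P_1\widetilde K_n)/2$ and $l=0$. The nonzero blocks of $\widetilde K_nP_1-S_n$ are $\pm\frac12(\widetilde\alpha_{i,n}-\widetilde\alpha_{m+k,n})$ times $L_{k,i}$ or $L_{k,i}^*$. Their norms are square summable.

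(ii): Since $(\partial g)^{-1}=\partial g^*$, all blocks of $\bs M$ are subdifferentials. We have
\[
\widetilde K_nP_1=\widetilde K_nP_0-\sum_{j\le m}\widetilde\alpha_{j,n}\Pi_j\bs S+\sum_{j>m}\widetilde\alpha_{j,n}\Pi_j\bs S.
\]
Take $S_n=\widetilde K_nP_0$ and $G_j=\Pi_j\bs S$, and apply Lemma~\ref{l:tame}.

In both cases, assumption (iii) of Theorem~\ref{t:conv} holds if $\alpha_*$ is small enough.
\end{proof}

Together with Theorem~\ref{t:div}, this gives the exact condition.

\begin{corollary}\label{c:iff}
Fix $\lambda\in\left]0,1\right]$, positive numbers $\tau_i$, $\sigma_k$, $\nu_0$, $\mu_0$, and real numbers $\ell_{k,i}$. Consider the instances of Problem~\ref{p:2} in which all the spaces $\KK_i$, $\GG_k$ equal one separable Hilbert space, $V_i=\tau_i\Id$, $W_k=\sigma_k\Id$ and $L_{k,i}=\ell_{k,i}\Id$. Assume \eqref{e:s1}, and let $\lambda_n\equiv\lambda$. Let the sequences $(\alpha_{j,n})_n$ have bounded variation and values in $[0,\alpha_*]$, and let $(\alpha_{i,n}-\alpha_{m+k,n})_n$ be eventually monotone whenever $\ell_{k,i}\ne0$. Then the following are equivalent for Algorithm~\ref{a:first}.
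\begin{enumerate}
\item In every such instance, under Assumption~\ref{as}, $(z_n)$ converges weakly a.s.\ to a point of $\ZZ$.
\item In every such instance with $\bs C=0$, $\bs D^{-1}=0$ and $r_n\equiv0$, the sequence $(z_n)$ is bounded for every starting point.
\item $\sum_n(\alpha_{i,n}-\alpha_{m+k,n})^2<+\infty$ whenever $\ell_{k,i}\neq0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The constant $\alpha_*$ is the same for all these instances, so Theorem~\ref{t:first} gives (iii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is clear. Suppose that (iii) fails for a pair $(i,k)$. On every other block, let $\bs M$ act as the normal cone to $\{0\}$, and start from $0$. These blocks remain equal to $0$, and the two others follow \eqref{e:two} with $(\tau,\sigma,\ell)=(\tau_i,\sigma_k,\ell_{k,i})$. Theorem~\ref{t:div}(ii) provides $A_i$ and $B_k$ for which $0\in\ZZ$ and the iterates are unbounded.
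\end{proof}

\begin{example}
In Corollary~\ref{c:iff}, let $m=s=1$ and $\ell_{1,1}\neq0$. Take $\alpha_{1,n}=\alpha_*(n+1)^{-p}$ with $p\ge0$, and use no dual inertia. Convergence holds for all monotone inclusions if and only if $p>1/2$. For the minimization of
\[
f(x)+(g\,\square\,g_1)(\bs Lx)+f_1(x),
\]
that is, for $\bs A=\partial f$, $\bs B=\partial g$, $\bs C=\nabla f_1$ and $\bs D=\partial g_1$ in Problem~\ref{p:2}, it holds for every $p\ge0$.
\end{example}

\begin{remark}
Function values have been used before to compensate for a lack of symmetry in the Chambolle--Pock method. See \cite{BUG23} for extrapolation parameters other than $1$, and \cite{Val20} for corrected inertial schemes. Lemma~\ref{l:tame} builds on this idea, and its function $\Psi$ is a variant of the forward-backward envelope of \cite{PB13}. Theorem~\ref{t:div} shows that the subdifferential assumption in Theorem~\ref{t:first}(ii) cannot be dropped.
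\end{remark}

\subsection{The second class of primal-dual methods}

Here $\bs A=0$, as in \cite[Section 4.2]{RVV}.

\begin{algorithm}\label{a:second}
Iterate \eqref{e:common} with
\begin{gather*}
y_n=c_n-\bs V(a_n+\bs L^*d_n),\qquad q_n=J_{\bs W\bs B^{-1}}\big(d_n+\bs W(\bs Ly_n-b_n)\big),\\
p_n=c_n-\bs V(a_n+\bs L^*q_n).
\end{gather*}
\end{algorithm}

\begin{theorem}\label{t:second}
Under \eqref{e:s2}, there is $\alpha_*$ with the following property. If $\bs A=0$, Assumption~\ref{as} holds in Algorithm~\ref{a:second}, and $\limsup_n\|K_n\|\le\alpha_*$, then the conclusions of Theorem~\ref{t:first} hold. The operators $B_k$ may be any maximally monotone operators, and no relation between the inertial sequences is required.
\end{theorem}
\begin{proof}
Since $y_n=p_n-\bs V\bs L^*(d_n-q_n)$, the iteration amounts to
\[
P_2(c_n-p_n,d_n-q_n)-r_n\in(\bs M+\bs S)(p_n,q_n).
\]
As before, it is an instance of Algorithm~\ref{a:1}, now with $U=P_2^{-1}$. For $1\le k\le s$, set $G_k(x,v)=-\Pi_{m+k}(0,\bs L\bs V\bs L^*v)$. Then
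\[
\widetilde K_nP_2=\widetilde K_nP_0+\sum_{k=1}^s\widetilde\alpha_{m+k,n}G_k.
\]
We show that $G_k$ is tame, with $\Psi=0$. Let $\overline z=(\overline x,\overline v)\in\ZZ$, let $z=(x,v)\in\HH$, and let $(z',u')\in\gra(\bs M+\bs S)$ with $z'=(x',v')$. Since $\bs A=0$, the primal component of $u'+\bs Q\overline z$ is $\bs L^*(v'-\overline v)$. Hence
\[
\|\bs L^*(v-\overline v)\|\le\|\bs L\|\|z-z'\|+\|u'+\bs Q\overline z\|.
\]
Taking the infimum over $(z',u')$ gives
\[
\|G_k(z-\overline z)\|\le\|\bs L\|\|\bs V\|(1+\|\bs L\|)\varrho_{\overline z}(z).
\]
Theorem~\ref{t:conv} now applies with $S_n=\widetilde K_nP_0$ and $E_n=(\lambda_nK_n-\widetilde K_n)P_2$, provided that $\alpha_*$ is small enough.
\end{proof}

\begin{remark}
The metric $P_2$, taken from \cite{CCPV14}, need not be block diagonal when $s>1$. It couples the dual blocks only through $\bs L^*v$, however, and $\bs L^*(v-\overline v)$ is controlled by the residual. The metric $P_1$ has no such property for general monotone operators, and this accounts for the different behavior of the two classes.
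\end{remark}

\end{document}
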